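# Dense and coherent: dictionary learning without sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding learns a dictionary by minimizing an $\ell^1$-penalized least-squares cost. This cost comes from a model with independent Laplace coefficients, none of which vanishes, yet its existing recovery guarantees concern sparse signals and incoherent dictionaries. We show that neither property is needed. If the coefficients have exponential or heavier tails and the regularization parameter is large, every global minimizer of the cost is close to the generating dictionary. The dictionary may be overcomplete with any coherence below one, all atoms may contribute to every signal, and the Gaussian noise may have any fixed level. For dictionaries of bounded spectral norm and a given average accuracy per atom, the regularization parameter does not depend on the dimension $m$, and $O(m\log m)$ signals suffice, even with adversarial outliers. The Laplace law is critical: for densities proportional to $e^{-|t|^q}$ with $q>1$, the conclusion fails for almost every dictionary. The proof replaces support recovery by an approximate dual certificate and a tail bound on Lasso coefficients that holds for every dictionary.

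## I. Introduction

Dictionaries learned from examples are a standard tool in image processing, in source separation and, more recently, in the interpretation of neural networks. The usual learning principle, known as sparse coding, minimizes a least-squares error with an $\ell^1$ penalty jointly over the dictionary and the coefficients [1], [2].

This cost has a probabilistic origin. Olshausen and Field [1] obtained such penalized costs by approximating the likelihood of a linear model with independent coefficients, and the $\ell^1$ penalty corresponds to the Laplace prior [3]. A Laplace vector has no zero entry and is poorly approximated by sparse vectors [4]. When there are more atoms than dimensions, it is not even determined by the signal. Sparse recovery theory therefore does not apply to the model for which the cost was designed.

*Dictionary identifiability.* We ask whether minimizing the cost nevertheless recovers the generating dictionary. We show that it does when the regularization parameter $\lambda$ is large.

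Under a heavy-tailed prior, a large correlation between the signal and a unit vector is most often caused by one large coefficient, and a large $\lambda$ discards everything else. An atom then lowers the cost appreciably only if it is aligned with a reference atom, and a second copy adds little. The difficulty is to prove this when $\lambda$ does not grow with the dimension. A fixed proportion of the atoms is then active on each signal, and the active atoms of a competing dictionary interact through an arbitrary Gram matrix.

*Contributions and related work.* The closest work is that of Gribonval, Jenatton and Bach [5]. They study the same cost for a dictionary of $p$ atoms in $\mathbb R^m$, with noise and outliers, and prove that it has a local minimum within $O(\lambda)$ of the reference dictionary. They require $k$-sparse coefficients bounded away from zero, a small $\lambda$, cumulative coherence $\mu_k\le1/4$, $p=O(m^2)$, and on the order of $mp^3$ samples. They list heavy-tailed priors, weaker coherence conditions and less local guarantees as open directions, and they suggest convex duality as a substitute for exact recovery. We follow that suggestion.

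For the equality-constrained $\ell^1$ criterion, local identifiability is established in [6]–[8], and [9] shows that a reference basis is the only sharp local minimum. Schnass [10] obtains local results for a different criterion, allowing approximately sparse coefficients with a gap. Global results are known for criteria with a volume term [11], [12] and for reconstruction under a hard sparsity constraint [13]. All these guarantees rest on sparsity of the data. Dorrell [14] derives necessary optimality conditions without a data model.

The model itself is known to be identifiable when the coefficients are independent and non-Gaussian [15]. High-order moment methods recover coherent overcomplete dictionaries, in polynomial time for fixed accuracy [16], [17]. These results do not describe the minimizers of the sparse coding cost.

The principle of one large coefficient is classical [18]. It has been used to estimate factor models with power-law tails by clustering extreme observations [19], [20]. There one coefficient dominates the norm of a whole observation. Here the relevant coefficients have size about $\lambda$, while the signal has norm of order $\sqrt p$.

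| Reference | Criterion | Overcomplete | Coefficients | Conclusion |
|---|---|---|---|---|
| [6], [8] | exact $\ell^1$ | no | sparse | local minimum |
| [7] | exact $\ell^1$ | yes | sparse | local minimum |
| [9] | exact $\ell^1$ | no | sparse | unique sharp local minimum |
| [11], [12] | $\ell^1$ and volume | in [12] | sparse | global minimum |
| [5] | Lasso, small $\lambda$ | yes | sparse, $\mu_k\le1/4$ | local minimum |
| **This paper** | Lasso, large $\lambda$ | yes | possibly dense, any coherence $<1$ | all global minima |

*Table I. Guarantees for $\ell^1$-based learning criteria.*

*Main contributions.*

1. We bound the expected cost from below on the whole set of dictionaries, with constants independent of the dimension (Theorem 1). The supports of the coefficients may have any size and any dependence.
2. We obtain a sample complexity of order $m\log m$ and robustness to outliers (Theorem 2). Polynomially many samples give the recovery of every atom (Theorem 3).
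3. We identify the generalized Gaussian priors for which sparse coding is consistent, as $\lambda\to\infty$, for all dictionaries without collinear atoms. They are exactly those with exponent $q\le1$ (Theorems 1 and 4).

## II. Problem statement

*Notations.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max(t,0)$. The set of $m\times p$ matrices with unit columns is $\mathcal D_p$. The columns of $D$ are $d_i$, and $D_I$ is the submatrix with columns indexed by $I$.

### A. Background material on sparse coding

For a signal $x\in\mathbb R^m$, let
$$f_x(D)=\min_a\ \tfrac12\|x-Da\|^2+\lambda\|a\|_1 .$$
Sparse coding minimizes $F_X(D)$, the average of $f_x(D)$ over the columns of a data matrix $X$. The expected cost is $f(D)=\mathbb Ef_x(D)$.

Let $\hat a(x)$ be the minimizing coefficient vector of least Euclidean norm. The residual $u(x)=x-D\hat a(x)$ satisfies $\langle d_i,u(x)\rangle\in\lambda\,\partial|\hat a_i(x)|$. It is the projection of $x$ onto
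$$\mathcal K(D)=\{u:\|D^\top u\|_\infty\le\lambda\};$$
see, e.g., [21]. Minimizing the cost amounts to maximizing the *gain* $G_x(D)=\frac12\|x\|^2-f_x(D)$, which satisfies
$$G_x(D)=\max_a\Big\{\langle x,Da\rangle-\tfrac12\|Da\|^2-\lambda\|a\|_1\Big\}=\tfrac12\operatorname{dist}\big(x,\mathcal K(D)\big)^2 .\tag{1}$$

### B. Main objectives

Given a reference dictionary $D^o\in\mathcal D_p$, we want to locate all global minimizers of $f$ and $F_X$. The cost is invariant under permutations and sign changes of the atoms, so we measure the error on the $j$-th atom by
$$e_j(D)=\min_{i,\pm}\|d_j^o\pm d_i\|.$$

### C. The dense and the spurious

**Assumption 1 (Signal model).** The inliers are independent copies of
$$x=\sum_{j\in J}\xi_jd_j^o+\varepsilon .$$
The support $J$ and the noise covariance $\Sigma$ form a random pair independent of $\xi$. Given $(J,\Sigma,\xi)$, the noise has law $N(0,\Sigma)$. Moreover $\Sigma\preceq\sigma^2I$, and $\mathbb P(j\in J)\ge\theta>0$ for every $j$.

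The main case is $J=\{1,\dots,p\}$, with $\theta=1$. The model also covers spike-and-slab coefficients with dependent supports. Taking $J=\emptyset$ with probability $1-\theta$ covers data sets in which most samples are Gaussian clutter.

**Assumption 2 (Tails).** The $\xi_j$ are independent and symmetric, with continuous densities. There are a concave increasing function $R$ with $R(0)=0$ and constants $M\ge1$, $\beta>2$, $t_0>0$ such that $\bar F_j(t)=\mathbb P(|\xi_j|>t)$ satisfies, for $t\ge0$,
$$M^{-1}e^{-R(t)}\le\bar F_j(t)\le Me^{-R(t)},\qquad -\frac{\bar F_j'(t)}{\bar F_j(t)}\ge\frac{\beta}{t+t_0}.\tag{2}$$

Concavity of $R$ says that the tails are no lighter than exponential. The second condition ensures a finite variance. The following priors qualify.

- The Laplace and logistic laws, with $R(t)=t$.
- The generalized Gaussian densities proportional to $e^{-|t|^q}$, $0<q\le1$. Their tails are log-convex, so one may take $R=-\log\bar F_j\sim t^q$.
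- Student laws with $\beta_0>2$ degrees of freedom, with $R(t)=\beta_0\log(1+t)$.

The data matrix $X=[X_{\rm in},X_{\rm out}]$ consists of $n$ inliers and of arbitrary outliers, which may depend on the inliers.

### D. The dictionary: coherence and spectral norm

We assume only that
$$\max_{j\ne l}|\langle d_j^o,d_l^o\rangle|\le\mu<1,$$
and we put $B=\|D^o\|+\sigma$. For a tight frame, $\|D^o\|^2=p/m$. We will use the constants
$$\bar\mu=\sqrt{(1+\mu)/2}<1,\qquad \kappa=1-\bar\mu^{1/4}.$$

Throughout, $c,C,c_1,C_0,C_1$ are positive constants that depend only on $(\mu,R,M,\beta,t_0)$. The values of $c$ and $C$ may change from line to line.

## III. Main results

The results are expressed through
$$\Lambda=R(\lambda),\qquad h=\frac\Lambda\lambda,\qquad A=\frac B\theta\,e^{B^2h^\kappa},\qquad \omega=C_1A^{C_1}\frac{h^\kappa}{\Lambda}+e^{-c_1\Lambda}.$$
Thus a coefficient exceeds $\lambda$ with probability about $e^{-\Lambda}$. We require
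$$\Lambda\ge C_0\log(2A).\tag{3}$$
By concavity, $h$ and $A$ are nonincreasing in $\lambda$. Hence (3) holds for all large $\lambda$, and $\omega\to0$ as $\lambda\to\infty$. Neither (3) nor $\omega$ involves $m$ or $p$.

The loss on the $j$-th atom is
$$\ell_j(D)=\min\{1,\Lambda\,e_j(D)^2\}.$$
For $D\in\mathcal D_p$ and $\Lambda\ge1$, it controls the Frobenius error up to a signed permutation $\Pi$:
$$\min_\Pi\|D\Pi-D^o\|_F^2\le\frac4{1-\mu}\sum_j\ell_j(D).\tag{4}$$
Indeed, the reference atoms with $e_j^2<(1-\mu)/2$ have distinct nearest atoms in $D$. Each remaining one can be matched at squared distance at most $2$.

### A. Stable global identifiability

**Theorem 1 (Asymptotic results).** *Under Assumptions 1 and 2 there are constants $c_1,C_0,C_1$ with the following property. If (3) holds, there is $\gamma_\lambda\ge c\,\theta e^{-\Lambda}$ such that, for every $p'$ and every $D\in\mathcal D_{p'}$,*
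$$f(D)-f(D^o)\ \ge\ \gamma_\lambda\Big[\sum_{j=1}^p\ell_j(D)-(p+p')\,\omega\Big].\tag{5}$$
*In particular, for $p'\ge p$, every global minimizer $\hat D$ of $f$ over $\mathcal D_{p'}$ satisfies*
$$\frac1p\sum_j\ell_j(\hat D)\le\Big(1+\frac{p'}p\Big)\omega .$$

Nothing is assumed about the coherence or the norm of $D$. The number of atoms needs to be known only up to a constant factor.

**Example 1 (Laplace prior).** Let all coefficients be Laplace, and fix $\mu$ and $B$. Then $\Lambda=\lambda$ and $\omega=O(1/\lambda)$, uniformly in the dimension. For $p'=p$, all but a fraction $s$ of the atoms are recovered within $O(1/(\lambda\sqrt s))$, provided that $\lambda s$ is large enough.

**Example 2 (A small $\lambda$ can fail).** Take $m=p=2$, atoms $(\cos\frac\pi8,\pm\sin\frac\pi8)$, Laplace coefficients and no noise. As $\lambda\to0$, the ratio $f(D)/\lambda$ tends to $\mathbb E\|D^{-1}x\|_1$, locally uniformly over invertible $D$. The limit equals $2$ at $D^o$ and $\frac32(\cos\frac\pi8+\sin\frac\pi8)<2$ at the identity. For small $\lambda$, the identity therefore beats a whole neighborhood of $D^o$.

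### B. Robust finite sample results

**Theorem 2 (Robust finite sample results).** *Under the assumptions of Theorem 1, let*
$$n\ge e^{2\Lambda}\,m\log(2m).\tag{6}$$
*With probability at least $1-n^{-c}$, for every $X_{\rm out}$, every global minimizer $\hat D$ of $F_X$ over $\mathcal D_p$ satisfies*
$$\frac1p\sum_j\ell_j(\hat D)\le\omega+\frac{Ce^{\Lambda}}{\theta}\cdot\frac{\|X_{\rm out}\|_F^2}{np}.$$

For fixed $B$, $\theta$ and target accuracy, $\lambda$ is a constant and $n=O(m\log m)$ suffices. When $p\ge m$, the energy of the inliers is of order $np$. The outliers may then carry a fraction of this energy that is independent of the dimension.

**Example 3 (Power-law tails).** For a Student prior, $\lambda\ge(2B/\theta)^C$ implies (3) and $\omega\le\lambda^{-c}$. Since $B\le\sqrt p+\sigma$, inequality (4) gives $\min_\Pi\|\hat D\Pi-D^o\|_F\le r$ from a number of inliers polynomial in $m,p,\sigma,1/\theta$ and $1/r$. There is no restriction on $p/m$.

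For exponential and stretched exponential tails, a logarithmic value of $\Lambda$ recovers every atom.

**Theorem 3 (Recovery of every atom).** *Assume in addition that $R(t)/t^q$ has a finite positive limit for some $q\in(0,1]$, and that there are no outliers. Let $\Lambda\ge C_0\log(2Am)$ and $\omega<1$, and let (6) hold. With probability at least $1-n^{-c}$, every global minimizer of $F_X$ over $\mathcal D_p$ satisfies, after a signed permutation,*
$$\max_j\|\hat d_j-d_j^o\|\le\sqrt{\omega/\Lambda}.$$

In Example 1 this error is $O(1/\lambda)$. The choice $\lambda\asymp\log m$ makes $n$ polynomial in $m$.

### C. The Laplace prior is critical

**Theorem 4 (Failure for lighter tails).** *Let $m,p\ge2$, $\sigma=0$ and $J=\{1,\dots,p\}$. Let the $\xi_j$ be independent with density proportional to $e^{-|t|^q}$, where $q>1$. For almost every $D^o\in\mathcal D_p$ there is $r>0$ such that, for all large $\lambda$, every global minimizer of $f$ over $\mathcal D_p$ has an atom at distance more than $r$ from all the $\pm d_j^o$.*

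## IV. Main steps of the analysis

A lower bound on the gain of $D^o$ follows from any choice of coefficients in (1). The main task is an upper bound on the gain of an arbitrary $D$. By (1), it would suffice to find a point of $\mathcal K(D)$ near $x$. We construct a point that violates a few constraints, and we bound the price of these violations.

### A. Approximate duality

**Lemma 1.** *For every $D$ and all $x,y\in\mathbb R^m$,*
$$G_x(D)\le\tfrac12\|x-y\|^2+\sum_i|\hat a_i(x)|\,\big(|\langle d_i,y\rangle|-\lambda\big)_+ .$$

*Proof.* With $v=D\hat a(x)$, formula (1) reads
$$G_x(D)=\Big[\langle x-y,v\rangle-\tfrac12\|v\|^2\Big]+\sum_i\big(\hat a_i\langle d_i,y\rangle-\lambda|\hat a_i|\big).$$
The bracket is at most $\frac12\|x-y\|^2$. ∎

The multipliers $\hat a_i(x)$ could be large when $D$ is badly conditioned. The next result shows that this is unlikely. Gaussian concentration has been applied to the Lasso fit before, e.g., in [22]; here we need it for a single coefficient.

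**Proposition 1 (Lasso coefficients in an arbitrary dictionary).** *Let $x=\Phi(g)$, where $g$ is a standard Gaussian vector and $\Phi$ is odd and $\tau$-Lipschitz. For every $D$, every $i$ and every $t>0$,*
$$\mathbb P(|\hat a_i(x)|>t)\le\exp(-2\lambda t/\tau^2).$$

*Proof.* The projection $u(\cdot)$ is odd. Hence $S=\{g':\langle d_i,u(\Phi(g'))\rangle\le0\}$ has Gaussian measure at least $1/2$.

Suppose that $\hat a_i(x)>t$, and let $x'=\Phi(g')$ with $g'\in S$. Use primes for the quantities attached to $x'$. Since $x-x'=(u-u')+D(\hat a-\hat a')$,
$$\tfrac14\|x-x'\|^2\ge\langle u-u',D(\hat a-\hat a')\rangle=\sum_l\langle d_l,u-u'\rangle(\hat a_l-\hat a_l').$$
Every term is nonnegative, by monotonicity of $\partial|\cdot|$. The $i$-th term is at least $\lambda t$, because $\langle d_i,u\rangle=\lambda$, while $\langle d_i,u'\rangle\le0$ forces $\hat a_i'\le0$.

Thus $\operatorname{dist}(g,S)\ge2\sqrt{\lambda t}/\tau$. Gaussian isoperimetry [23] gives $\mathbb P(\operatorname{dist}(g,S)\ge r)\le\frac12e^{-r^2/2}$ for $r>0$. The negative tail is symmetric. ∎

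### B. Bulk and spikes

*Normalization.* Multiplying $x$ and $\lambda$ by $h$ multiplies the cost by $h^2$. We use this scaling in the proofs of Theorems 1–3. The regularization parameter is now $\Lambda$, and $\Sigma\preceq h^2\sigma^2I$.

Condition (3) gives $\lambda\ge1$, so $h\le R(1)$. Concavity of $R$ and (2) give, for the rescaled coefficients, $\mathbb E\xi_j^2\le Ch^2$ and
$$\bar F_j(t)\le Me^{-t}\quad(t\le\Lambda),\qquad M^{-1}e^{-t}\le\bar F_j(t)\le Ce^{-\Lambda}(\Lambda/t)^\beta\quad(t\ge\Lambda).\tag{7}$$
We set
$$\nu=\bar\mu^{-1/4}\in(1,1.1),\qquad \eta=\frac{\nu-1}{40},\qquad\delta=e^{-\eta\Lambda},\qquad T=\Lambda/\delta .$$
Note that $\kappa+1/\nu=1$.

We write $a\lesssim b$ for $a\le CA^Cb$. A quantity is *negligible*, and is denoted by $\mathcal N$, if its absolute value is at most $e^{-(1+c)\Lambda}$. For large $C_0$, condition (3) ensures that multiplying by $CA^C\Lambda^C$ preserves this property, with a smaller $c$.

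*Decomposition.* We condition on $(J,\Sigma)$. Unless stated otherwise, sums over reference atoms run over $J$. Let $\bar\xi_j$ be $\xi_j$ clipped to $[-T,T]$, and let $\bar x$ be the corresponding signal.

We say that there is a *spike* at $j$ when $|\xi_j|>3\Lambda/4$. Write
$$\bar\xi_j=(1-\chi_j)z_j+\chi_js_j,$$
where all variables on the right are independent and have the following laws.

- The indicator $\chi_j$ is Bernoulli with mean $\pi_j=\bar F_j(3\Lambda/4)\le\bar\pi:=Me^{-3\Lambda/4}$.
- The variable $z_j$ has the law of $\xi_j$ given that there is no spike.
- The variable $s_j$ has the law of $\bar\xi_j$ given that there is a spike.

The *bulk* is $w=\varepsilon+\sum_jz_jd_j^o$, so that
$$\bar x=w+\sum_j\chi_j(s_j-z_j)d_j^o .$$
We put $w^j=w-z_jd_j^o$ and $W_j=\langle d_j^o,w^j\rangle$. The symbol $\mathbb E'$ denotes conditional expectation given $(z,\varepsilon)$.

**Lemma 2.** *The vector $\bar x$ has the law of an odd $\tau$-Lipschitz function of a standard Gaussian vector, with $\tau=CBT^{3/2}$.*

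**Lemma 3.** *Let $d$ be a unit vector, $\rho_l=\langle d,d_l^o\rangle$, and $j\in J$.*

*(a) At most one index satisfies $|\rho_l|>\bar\mu$.*

*(b) $\|\langle d,w^j\rangle\|_{L^{2/\kappa}}^2\lesssim h^\kappa$.*

*(c) If $|\rho_l|\le\bar\mu$ for all $l\ne j$, then $\mathbb Ee^{\nu|\langle d,w^j\rangle|}\lesssim1$.*

*(d) Let $Q_j(d)=|\langle d,w^j\rangle|+\bar\mu\chi_j\min(|s_j|,\nu\Lambda)$. Both $Q=Q_j(d)$ and $Q=|\langle d,w\rangle|$ satisfy, for $t\ge0$,*
$$\mathbb P(Q>\Lambda-t)\lesssim\delta^{10}e^{-\Lambda+\nu t}.$$

Both lemmas are proved in Appendix A.

### C. The certificate

Fix $D\in\mathcal D_{p'}$ and let $\rho_{ij}=\langle d_i,d_j^o\rangle$. The *cluster* of $j$ is $\mathcal C_j=\{i:|\rho_{ij}|>\bar\mu\}$. Clusters are disjoint by Lemma 3(a). We change signs so that $\rho_{ij}>0$ for $i\in\mathcal C_j$.

We shorten each spike until it satisfies the constraints of its own cluster. Let
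$$U_j^\pm=\min\Big\{\nu\Lambda,\ \min_{i\in\mathcal C_j}\frac{(\Lambda-\delta\mp\langle d_i,w^j\rangle)_+}{\rho_{ij}}\Big\},\tag{8}$$
and let $\tilde s_j$ be the projection of $s_j$ onto $[-U_j^-,U_j^+]$. Then $|\tilde s_j|\le\min(|s_j|,\nu\Lambda)$. Moreover, for $i\in\mathcal C_j$,
$$|\langle d_i,w^j\rangle|\le\Lambda-\delta\quad\Longrightarrow\quad|\langle d_i,w^j+\tilde s_jd_j^o\rangle|\le\Lambda-\delta .\tag{9}$$
The certificate is
$$y=\bar x-\sum_j(b_j-\mathbb E'b_j)\,d_j^o,\qquad b_j=\chi_j(s_j-\tilde s_j).$$
Given $(z,\varepsilon)$, the corrections are independent and centered. This prevents them from accumulating in any direction, whatever the geometry of $D$.

**Proposition 2.** *For every $i$, $\mathbb P(|\langle d_i,y\rangle|>\Lambda)\lesssim\delta^6e^{-\Lambda}$. Consequently,*
$$\mathbb EG_{\bar x}(D)\le\sum_j\tfrac12\mathbb Eb_j^2+p'\mathcal N .$$

The proof is in Appendix B.

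### D. Comparison with the reference dictionary

For $u\in\mathbb R$, define
$$\Psi_j(u)=\tfrac12\mathbb E\big[\chi_j(|s_j|-u)_+^2\big],\qquad \psi_j(u)=-\Psi_j'(u)=\mathbb E\big[\chi_j(|s_j|-u)_+\big].$$
Both functions are convex and nonincreasing. We put
$$\Gamma_j=\mathbb E\Psi_j(\Lambda-W_j),\qquad \gamma=\tfrac15\min_{1\le j\le p}\psi_j(\Lambda+1).$$
The number $\gamma$ does not depend on $(J,\Sigma)$.

**Lemma 4.** *We have $ce^{-\Lambda}\le\gamma\le C\Lambda e^{-\Lambda}$ and $\Gamma_j\lesssim\Lambda^2e^{-\Lambda}$. For all $u$, $\psi_j(u)\le C\gamma e^{(\Lambda-u)_+}$.*

**Proposition 3.** *$\mathbb EG_{\bar x}(D^o)\ge\sum_j\Gamma_j-p\,\mathcal N$.*

**Proposition 4.** *With $\omega_0=CA^C(h^\kappa/\Lambda+\delta)$, every $j\in J$ satisfies*
$$\tfrac12\mathbb Eb_j^2\le\Gamma_j-\gamma\,\ell_j(D)+\gamma\,\omega_0\,(1+|\mathcal C_j|).$$

The proofs are in Appendix C. Missing a reference atom costs $\gamma$, whereas each additional atom in a cluster earns at most $\gamma\omega_0$.

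Since $\sum_j|\mathcal C_j|\le p'$, Propositions 2–4 give
$$\mathbb EG_{\bar x}(D^o)-\mathbb EG_{\bar x}(D)\ge\gamma\sum_{j\in J}\ell_j(D)-(p+p')(\gamma\omega_0+\mathcal N),\tag{10}$$
$$\mathbb EG_{\bar x}(D)\lesssim(p+p')\Lambda^2e^{-\Lambda}.\tag{11}$$

Only finitely many negligible bounds occur in the proofs. Recall that $\gamma\ge ce^{-\Lambda}$ and $1/\theta\le A$. We can therefore choose $c_1$ and $C_1$, and then $C_0$, so that all of these bounds satisfy
$$\gamma\omega_0+|\mathcal N|\le\theta\gamma\omega/100 .\tag{12}$$

### E. Proof of Theorem 1

By (7),
$$\mathbb E(|\xi_j|-T)_+^2\le C\Lambda^2e^{-\Lambda}\delta^{\beta-2}=\mathcal N .\tag{13}$$
The differences $\xi_j-\bar\xi_j$ are independent and centered, so $\mathbb E\|x-\bar x\|^2\le p\,\mathcal N$.

By (1), the map $x\mapsto\sqrt{2G_x(D)}$ is 1-Lipschitz. The triangle inequality in $L^2$ and (11) yield
$$|\mathbb EG_x(D)-\mathbb EG_{\bar x}(D)|\le(p+p')\,\mathcal N ,$$
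and the same holds for $D^o$. Hence (10) holds with $x$ in place of $\bar x$.

We average over $(J,\Sigma)$ and use $\mathbb P(j\in J)\ge\theta$ and (12). Undoing the normalization gives (5) with $\gamma_\lambda=\theta\gamma/h^2\ge c\,\theta e^{-\Lambda}$. Finally, if $p'\ge p$, repeating atoms of $D^o$ shows that $f(\hat D)\le f(D^o)$. ∎

### F. Proof of Theorem 2

Condition on the supports and covariances of the inliers $x^1,\dots,x^n$, and let
$$\bar G(D)=\frac1n\sum_{l=1}^n\mathbb EG_{\bar x^l}(D).$$

**Proposition 5.** *Under (3) and (6), with probability at least $1-n^{-c}$,*
$$\sup_{D\in\mathcal D_p}\Big|\frac1n\sum_{l=1}^nG_{x^l}(D)-\bar G(D)\Big|\le p\,\mathcal N .$$

The proof is in Appendix D.

We have $p=\|D^o\|_F^2\le B^2m\le n$ and $\theta n\ge\sqrt n$. By Chernoff's bound, every $j$ belongs to at least $\theta n/2$ of the supports, except with probability $ne^{-\sqrt n/8}$. Averaging (10) then gives
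$$\bar G(D^o)-\bar G(\hat D)\ge\frac{\theta\gamma}2\sum_{j=1}^p\ell_j(\hat D)-2p(\gamma\omega_0+\mathcal N).$$
On the other hand, $0\le G_x\le\frac12\|x\|^2$ for each outlier. Optimality of $\hat D$ and Proposition 5 bound the left-hand side by $2p\,\mathcal N+\|X_{\rm out}\|_F^2/(2n)$. We conclude using (12) and undoing the normalization. ∎

### G. Proof of Theorem 3

Under the stronger condition on $\Lambda$, negligible quantities also absorb fixed powers of $m$ and $p$. The gain then splits over clusters. Define
$$\mathcal G_j(D)=\mathbb E\big[\chi_j\,G_{w^j+s_jd_j^o}(D_{\mathcal C_j})\big],$$
with $\mathcal G_j(D)=0$ for an empty cluster. This quantity depends only on the atoms in $\mathcal C_j$.

**Lemma 5.** *Under the assumptions of Theorem 3, for every $D\in\mathcal D_p$ and $j\in J$,*
$$\mathbb EG_{\bar x}(D)=\sum_{l\in J}\mathcal G_l(D)+\mathcal N,\qquad\mathcal G_j(D)\le\tfrac12\mathbb Eb_j^2+\mathcal N,\qquad\mathcal G_j(D^o)\ge\Gamma_j .$$

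The proof is in Appendix E.

We work on the event used for Theorem 2. Let $\mathcal B$ be the set of $j\le p$ for which $\hat D$ has $|\mathcal C_j|\ne1$ or $\ell_j(\hat D)>\omega$. We show that $\mathcal B$ is empty.

An empty cluster has $e_j^2\ge2-2\bar\mu$, hence $\ell_j=1>\omega$. Since $\hat D$ has $p$ atoms, there are at least as many empty clusters as clusters of size two or more. So at least half of the elements of $\mathcal B$ have $\ell_j>\omega$.

Form $D'$ by keeping the single atom of each cluster outside $\mathcal B$, and replacing the other $|\mathcal B|$ atoms by the $d_j^o$, $j\in\mathcal B$. Clusters outside $\mathcal B$ are unchanged. The clusters of $\hat D$ satisfy $\sum_{j\in\mathcal B}|\mathcal C_j|\le|\mathcal B|$. Lemma 5 and Proposition 4 therefore give
$$\bar G(D')-\bar G(\hat D)\ge\tfrac14\theta\gamma\omega|\mathcal B|-2|\mathcal B|(\gamma\omega_0+\mathcal N)-2\mathcal N .$$
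Optimality of $\hat D$ and Proposition 5 bound the left-hand side by a negligible quantity. By (12), $\mathcal B=\emptyset$.

Every cluster is thus a singleton, and $\Lambda e_j^2\le\omega$ for all $j$. ∎

### H. Proof of Theorem 4

We return to the original scale. Let $q'=q/(q-1)$ and $N(u)=\|(D^o)^\top u\|_{q'}$. Let $N^*$ be the maximum of $N$ on the unit sphere, attained at $u^*$.

If $N(d_j^o)=N^*$, the tangential gradient of $N^{q'}$ vanishes at $d_j^o$. With $\rho_l=\langle d_l^o,d_j^o\rangle$, this reads
$$\sum_{l\ne j}\operatorname{sign}(\rho_l)\,|\rho_l|^{q'-1}(d_l^o-\rho_ld_j^o)=0.$$
Fix all atoms except one $d_l^o$, $l\neq j$. The equation prescribes the value of $|\rho_l|^{q'-1}(1-\rho_l^2)^{1/2}$, which leaves finitely many values of $\rho_l$. By Fubini's theorem, almost every $D^o$ satisfies $N(d_j^o)<N^*$ for all $j$.

For such a dictionary, choose $r>0$ and $N_1<N^*$ with $N\le N_1$ at all unit vectors within distance $r$ of some $\pm d_j^o$. Suppose that all atoms of $D$ lie in this set. By Hölder's inequality, $G_x(D)=0$ unless $\|\xi\|_q>\lambda/N_1$. Since $G_x\le\frac12\|x\|^2$ and $\|\xi\|_q^q$ has a Gamma law, uniformly over such $D$,
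$$\log\mathbb EG_x(D)\le-(1+o(1))(\lambda/N_1)^q .$$

Now let $D^*$ contain the atom $u^*$. Choose $\xi^*$ achieving equality in Hölder's inequality, with
$$\langle u^*,D^o\xi^*\rangle=N^*\|\xi^*\|_q=\lambda+1+\|D^o\|.$$
When $\|\xi-\xi^*\|\le1$, we have $G_x(D^*)\ge\frac12(\langle u^*,x\rangle-\lambda)_+^2\ge\frac12$. Hence
$$\log\mathbb EG_x(D^*)\ge-(1+o(1))(\lambda/N^*)^q .$$
For large $\lambda$, the dictionary $D^*$ beats every such $D$. ∎

## V. Conclusion and discussion

The standard sparse coding cost identifies a coherent overcomplete dictionary from signals whose coefficients cannot be recovered. What matters is the tail of the prior. Among generalized Gaussian laws, the boundary for large $\lambda$ is the Laplace law from which the cost was derived.

The results do not contain those of [5], which allow dependent amplitudes and give exact recovery of a dictionary from noiseless sparse data as $\lambda\to0$. Our amplitudes are independent, symmetric and have comparable tails. The constants are not optimized. For the Laplace prior, the bound on $\omega$ is exponential in $B^2$, and the sample size is exponential in $1/\omega$. For power-law tails, both dependences are polynomial.

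*Beyond global minima, and beyond exponential tails?* Inequality (5) applies to any dictionary of low cost, however it was found. It does not exclude other local minima or provide an efficient algorithm. We also do not know whether every atom is recovered with a $\lambda$ independent of the dimension. Finally, Theorem 4 fixes the dictionary before letting $\lambda$ grow. It leaves open whether priors with $1<q<2$ allow approximate recovery of tight frames whose coherence tends to zero.

## Appendix

### A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Write $\bar\xi_j=\phi_j(g_j)$, with $g_j$ standard Gaussian and $\phi_j$ odd and nondecreasing. For $t\ge0$ with $\phi_j(t)<T$, we have $\bar F_j(\phi_j(t))=\mathbb P(|g_j|>t)$.

The hazard rate of $|g_j|$ is at most $1+t$, so (2) gives
$$\phi_j'(t)\le(1+t)(T+ht_0)/\beta .$$
On this range, (7) gives $e^{-t^2/2}\ge\bar F_j(T)\ge e^{-T}/M$, so $t\le C\sqrt T$. Thus $\phi_j$ is $CT^{3/2}$-Lipschitz. It remains to apply $D^o_J$ and to add $\Sigma^{1/2}g'$, with $g'$ an independent standard Gaussian vector. ∎

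*Proof of Lemma 3.* (a) For $l\ne l'$,
$$|\rho_l|+|\rho_{l'}|\le\max_\pm\|d_l^o\pm d_{l'}^o\|\le2\bar\mu .$$

(b) The $z_l$ are symmetric, with $\mathbb P(|z_l|>t)\le2Me^{-t}$ and $\mathbb Ez_l^2\le Ch^2$. For $k=2/\kappa$, the Cauchy–Schwarz inequality gives
$$\mathbb E|z_l|^k\le(\mathbb Ez_l^2\,\mathbb E|z_l|^{2k-2})^{1/2}\le Ch.$$
Hence $\|z_l\|_{L^k}^2\le Ch^\kappa$. The inequalities of Khintchine and Minkowski give
$$\Big\|\sum_{l\ne j}\rho_lz_l\Big\|_{L^k}^2\le k\sum_l\rho_l^2\|z_l\|_{L^k}^2\le CB^2h^\kappa.$$
The squared $L^k$ norm of the noise term is at most $C\sigma^2h^2\le CB^2h^\kappa$.

(c) If $|\rho_l|\le\bar\mu$, then $\nu^2|\rho_l|\le\nu^{-2}<1$. By $\cosh t\le1+\frac12t^2e^{|t|}$ and Hölder's inequality,
$$\mathbb Ee^{\pm\nu\rho_lz_l}\le1+\tfrac12\nu^2\rho_l^2\,\|z_l\|_{L^{2/\kappa}}^2\big(\mathbb Ee^{\nu^{-2}|z_l|}\big)^{1/\nu}\le\exp(C\rho_l^2h^\kappa).$$
Multiplying these bounds and including the noise gives $\mathbb Ee^{\pm\nu\langle d,w^j\rangle}\le\exp(CB^2h^\kappa)\le A^C$.

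(d) The computation in (c) covers all indices but at most one. For that index we use $|z_l|\le3\Lambda/4$ and the tail bound on $z_l$, which give $\mathbb Ee^{\nu|z_l|}\le Ce^{3(\nu-1)\Lambda/4}$.

The variable $Y=\chi_j\min(|s_j|,\nu\Lambda)$ is independent of the bulk. By (7), $\mathbb P(Y>t)\le Me^{-t/\nu}$ for all $t\ge0$. Since $\nu\bar\mu<1/\nu$, we get $\mathbb Ee^{\nu\bar\mu Y}\le C$.

In both cases $\mathbb Ee^{\nu Q}\lesssim e^{3(\nu-1)\Lambda/4}$. Markov's inequality concludes, because $e^{-(\nu-1)\Lambda/4}=\delta^{10}$. ∎

### B. Proof of Proposition 2

Let $\Delta_l=\chi_l(\tilde s_l-z_l)$, so that $|\Delta_l|\le2\Lambda\chi_l$. The sum $\Delta_l+b_l=\chi_l(s_l-z_l)$ has conditional mean $-\pi_lz_l$. Therefore
$$y=w+\sum_l(\Delta_l-\mathbb E'\Delta_l-\pi_lz_l)\,d_l^o .\tag{14}$$

Fix $i$, and let $H=\{l\in J:|\rho_{il}|>\delta^2\}$. Since $\sum_l\rho_{il}^2\le B^2$, we have $|H|\le B^2\delta^{-4}$. Write $\langle d_i,y\rangle=S+E_1-E_2-E_3$, where
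$$S=\langle d_i,w\rangle+\sum_{l\in H}\rho_{il}\Delta_l,\qquad E_1=\sum_{l\notin H}\rho_{il}(\Delta_l-\mathbb E'\Delta_l),$$
$$E_2=\sum_{l\in H}\rho_{il}\,\mathbb E'\Delta_l,\qquad E_3=\sum_l\rho_{il}\pi_lz_l .$$

*The remainder terms.* Given $(z,\varepsilon)$, the terms of $E_1$ are independent, centered and bounded by $4\Lambda\delta^2$. Their total variance is at most $4B^2\Lambda^2\bar\pi\le\delta^3$. Bernstein's inequality gives
$$\mathbb P(|E_1|>\delta/3)\le2e^{-1/(18\Lambda\delta)}.$$
Hoeffding's inequality gives the same bound for $E_3$. Also $|E_2|\le2\Lambda\bar\pi|H|\le\delta/3$. Hence
$$\mathbb P(|\langle d_i,y\rangle|>\Lambda)\le\mathbb P(|S|>\Lambda-\delta)+e^{-2\Lambda}.$$

*The main term.* We distinguish three cases, according to the number of spikes in $H$.

- Two or more spikes occur with probability at most $|H|^2\bar\pi^2\lesssim\delta^{-8}e^{-3\Lambda/2}\le\delta^6e^{-\Lambda}$.
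- With no spike, $S=\langle d_i,w\rangle$. By Lemma 3(d), this case contributes $\lesssim\delta^{10}e^{-\Lambda}$.
- With exactly one spike, at $l$, we have $S=\langle d_i,w^l\rangle+\rho_{il}\tilde s_l$. Then $|S|>\Lambda-\delta$ implies $Q_l(d_i)>\Lambda-\delta$. This follows from (9) if $i\in\mathcal C_l$, and from $|\rho_{il}|\le\bar\mu$ otherwise. By Lemma 3(d), this case contributes $\lesssim|H|\delta^{10}e^{-\Lambda}\lesssim\delta^6e^{-\Lambda}$.

This proves the first claim.

*The gain.* Let $k=4/\eta$. Proposition 1 and Lemma 2 give
$$\|\hat a_i(\bar x)\|_{L^k}\le C\tau^2/\Lambda\lesssim\Lambda^2\delta^{-3}.$$
In (14), apply Hoeffding's inequality to the $z_l$, and conditionally to the $\Delta_l$. This gives $\|\langle d_i,y\rangle\|_{L^k}\lesssim\Lambda$. By Hölder's inequality,
$$\mathbb E\Big[|\hat a_i(\bar x)|\big(|\langle d_i,y\rangle|-\Lambda\big)_+\Big]\lesssim\Lambda^3\delta^{-3}(\delta^6e^{-\Lambda})^{1-2/k}\le\Lambda^3\delta^2e^{-\Lambda},$$
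which is negligible. Conditional independence gives $\mathbb E\|\bar x-y\|^2\le\sum_j\mathbb Eb_j^2$. Lemma 1 concludes. ∎

### C. Proofs of Lemma 4 and Propositions 3 and 4

*Proof of Lemma 4.* We have $\psi_j(\Lambda+1)=\int_{\Lambda+1}^T\bar F_j$. By (2), these numbers are within a factor $M^2$ of each other. The bounds on $\gamma$ follow from (7).

For $u\le\Lambda+1$,
$$\psi_j(u)-\psi_j(\Lambda+1)=\int_u^{\Lambda+1}\mathbb P(\chi_j=1,\ |s_j|>t)\,dt\le Me^{1-u}\le C\gamma e^{\Lambda-u}.$$
For larger $u$, we use monotonicity.

Integrating the bound on $\psi_j$ gives $\Gamma_j\le\Psi_j(\Lambda)+C\gamma\,\mathbb Ee^{|W_j|}$. The first term is at most $C\Lambda^2e^{-\Lambda}$ by (7). Lemma 3(c) applies to the second, since $\mu\le\bar\mu$. ∎

*Proof of Proposition 3.* In (1), use the coefficients
$$a_j=\chi_j\operatorname{sign}(s_j)\big(|s_j|+\operatorname{sign}(s_j)W_j-\Lambda\big)_+\quad(j\in J),$$
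and $a_j=0$ for $j\notin J$. They satisfy
$$(s_j+W_j)a_j-\Lambda|a_j|=a_j^2,\qquad\mathbb Ea_j^2=2\Gamma_j,\qquad\mathbb E(\mathbb E'a_j)^2\le2\bar\pi\Gamma_j .$$
The last bound is the Cauchy–Schwarz inequality on the event $\chi_j=1$. By conditional independence,
$$\tfrac12\mathbb E\|D^oa\|^2\le(1+B^2\bar\pi)\sum_j\Gamma_j .$$

When $\chi_j=1$,
$$\langle d_j^o,\bar x\rangle=s_j+W_j+Z_j,\qquad Z_j=\sum_{l\ne j}\langle d_j^o,d_l^o\rangle\chi_l(s_l-z_l).$$
The variable $Z_j$ is conditionally independent of $a_j$. Its conditional mean is $-\sum_{l\ne j}\langle d_j^o,d_l^o\rangle\pi_lz_l$, whose $L^2$ norm is at most $CB\bar\pi$. Hence $|\mathbb EZ_ja_j|\le CB\bar\pi^{3/2}\Gamma_j^{1/2}$. Altogether,
$$\mathbb EG_{\bar x}(D^o)\ge\sum_j\Big(\Gamma_j-B^2\bar\pi\Gamma_j-CB\bar\pi^{3/2}\Gamma_j^{1/2}\Big).$$
Both error terms are negligible by Lemma 4. ∎

*Proof of Proposition 4.* The variables $s_j$ and $w^j$ are symmetric and independent, so $\frac12\mathbb Eb_j^2=\mathbb E\Psi_j(U_j^+)$.

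Put $u_*=\Lambda-W_j+\ell_j/5$. Let $\mathcal U$ be the list of the $1+|\mathcal C_j|$ numbers whose minimum defines $U_j^+$ in (8). Convexity of $\Psi_j$ gives
$$\Psi_j(U_j^+)\le\Psi_j(u_*)+\sum_{u\in\mathcal U}\psi_j(u)(u_*-u)_+ .\tag{15}$$

For the first term,
$$\Psi_j(u_*)\le\Psi_j(\Lambda-W_j)-\tfrac15\ell_j\,\psi_j(\Lambda+1-W_j).$$
Since $\mathbb EW_j=0$, Jensen's inequality yields $\mathbb E\Psi_j(u_*)\le\Gamma_j-\gamma\ell_j$. It remains to show that each term of the sum in (15) has expectation at most $\gamma\omega_0$.

For $u=\nu\Lambda$, we have $\psi_j(u)\le C\gamma$ and $(u_*-u)_+\le e^{|W_j|-(\nu-1)\Lambda}$. By Lemma 3(c), this term has expectation $\lesssim\gamma\delta$.

Now let $u$ correspond to an atom $i\in\mathcal C_j$. Write $d_i/\rho_{ij}=d_j^o+rv$, where $r\ge0$ and $v$ is a unit vector orthogonal to $d_j^o$ (take $v=0$ if $r=0$). Put $V=\langle v,w^j\rangle$. Since $\rho_{ij}>1/\sqrt2$, we have $r\le1$ and
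$$1/\rho_{ij}=\sqrt{1+r^2}\ge1+\tfrac25r^2,\qquad\ell_j\le\Lambda(2-2\rho_{ij})\le\Lambda r^2 .$$
By (8), $u\ge(\Lambda-\delta)/\rho_{ij}-W_j-rV$. Therefore
$$u_*-u\le2\delta+rV-\tfrac15\Lambda r^2\le2\delta+\frac{5V^2}{4\Lambda}.$$

We also have $u\ge\Lambda-\delta-|\langle d_i,w^j\rangle|$. Lemma 4 thus gives $\psi_j(u)\le C\gamma e^{|\langle d_i,w^j\rangle|}$. By Hölder's inequality and Lemma 3(a)–(c),
$$\mathbb E\big[V^2e^{|\langle d_i,w^j\rangle|}\big]\le\|V\|_{L^{2/\kappa}}^2\big(\mathbb Ee^{\nu|\langle d_i,w^j\rangle|}\big)^{1/\nu}\lesssim h^\kappa .$$
This term of (15) therefore has expectation $\lesssim\gamma(\delta+h^\kappa/\Lambda)$. ∎

### D. Proof of Proposition 5

Let
$$S_D=\Big(\sum_{l=1}^n\operatorname{dist}\big(\bar x^l,\mathcal K(D)\big)^2\Big)^{1/2},\qquad S_D^*=\|S_D\|_{L^2}=\sqrt{2n\bar G(D)}.$$

*A fixed dictionary.* By Lemma 2, $S_D$ is a $\tau$-Lipschitz function of a standard Gaussian vector. Such a function has variance at most $\tau^2$, and it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\tau^2)}$ [23]. Hence
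$$\mathbb P(|S_D-S_D^*|>\tau+t)\le2e^{-t^2/(2\tau^2)}.$$

*All dictionaries.* Suppose that corresponding columns of $D$ and $D'$ differ by at most $\zeta$. The projection $u$ of $x$ onto $\mathcal K(D)$ satisfies $\|u\|\le\|x\|$, so $u/(1+\zeta\|x\|/\Lambda)\in\mathcal K(D')$. By symmetry in $D$ and $D'$,
$$|S_D-S_{D'}|\le\zeta\sum_l\|\bar x^l\|^2 .$$
The right-hand side has $L^2$ norm at most $C\zeta nm\tau^2$.

Take $\zeta=1/(n^2m\tau)$ and a net of $\mathcal D_p$ with at most $(3/\zeta)^{mp}$ elements. By (3), $\tau\le e^{\Lambda/4}$. A union bound and Markov's inequality give, with probability at least $1-C/n$,
$$\sup_D|S_D-S_D^*|^2\le C\tau^2mp\log(nm)\le Cnp\,\Lambda e^{-3\Lambda/2}=np\,\mathcal N .$$
The second inequality uses (6).

*Removing the clipping.* Replacing $\bar x^l$ by $x^l$ changes every $S_D$ by at most $B(\sum_{l,j}Y_{lj})^{1/2}$, where $Y_{lj}=(|\xi_j^l|-T)_+^2$. By (13), $\mathbb EY_{lj}=\mathcal N$. With $a=\min\{1,(\beta-2)/4\}$, inequality (7) gives $\mathbb EY_{lj}^{1+a}\le C\Lambda^4e^{-\Lambda}$.

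Independent centered variables satisfy $\mathbb E|\sum Z_i|^{1+a}\le2\sum\mathbb E|Z_i|^{1+a}$ [24]. Thus $\sum Y_{lj}$ exceeds its mean by $np\,e^{-(1+a/8)\Lambda}$ with probability at most
$$Cn^{-a}\Lambda^4e^{5a\Lambda/4}\le n^{-a/4}.$$

On the intersection of these events, uniformly in $D$,
$$\Big|\Big(2\sum_lG_{x^l}(D)\Big)^{1/2}-S_D^*\Big|^2\le np\,\mathcal N .$$
By (11), $(S_D^*)^2\lesssim np\Lambda^2e^{-\Lambda}$. Taking the difference of squares concludes. ∎

### E. Proof of Lemma 5

Let $x^j=w^j+s_jd_j^o$. Let $\Omega$ be the event on which the following five conditions hold.

1. There is at most one spike.
2. $|\langle d_i,w\rangle|\le\Lambda$ for all $i$.
3. $Q_j(d_i)\le(1-3\eta)\Lambda$ for all $i,j$.
4. $\chi_j|s_j|\le(1+\eta)\Lambda$ for all $j$.
5. $\chi_j\min(|s_j|,\Lambda)+|\langle d_i,w^j\rangle|\le(1+\eta)\Lambda$ for all $j$ and $i\in\mathcal C_j$.

Each condition fails with negligible probability. For the first, the bound is $p^2\bar\pi^2$. The second and third follow from Lemma 3(d). The fourth follows from (2), because $R((1+\eta)\lambda)/R(\lambda)\to(1+\eta)^q>1$. The fifth follows from Markov's inequality, Lemma 3(c), and $\mathbb Ee^{\chi_j\min(|s_j|,\Lambda)}\le1+M\Lambda$.

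We claim that on $\Omega$,
$$G_{\bar x}(D)=\sum_j\chi_jG_{x^j}(D_{\mathcal C_j}),\qquad\chi_jG_{x^j}(D_{\mathcal C_j})\le\tfrac12b_j^2 .\tag{16}$$

If there is no spike, then $\bar x=w\in\mathcal K(D)$ and all terms vanish. Otherwise there is a single spike $j$, and $\bar x=x^j$. Conditions 4 and 5 and definition (8) give
$$|b_j|\le2\eta\Lambda+\delta\le3\eta\Lambda .$$
By condition 3 and (9), the point $x^j-b_jd_j^o$ belongs to $\mathcal K(D_{\mathcal C_j})$. So the projection of $x^j$ onto this set moves it by at most $|b_j|$.

For $i\notin\mathcal C_j$, conditions 3 and 4 give $|\langle d_i,x^j\rangle|\le(1-3\eta)\Lambda$. The projected point therefore belongs to $\mathcal K(D)$. This proves (16).

Under the assumptions of Theorem 3, the $\xi_j$ have bounded moments of every fixed order. Since $G_x\le\frac12\|x\|^2$, all the gains in (16) have $L^k$ norm at most $C(Am)^C$ for any fixed $k$. By Hölder's inequality with $k$ a large constant, their expectations outside $\Omega$ are negligible. This proves the first two assertions.

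The third follows from $|s_j+W_j|\ge|s_j|+\operatorname{sign}(s_j)W_j$, which gives
$$\mathcal G_j(D^o)=\tfrac12\mathbb E\big[\chi_j(|s_j+W_j|-\Lambda)_+^2\big]\ge\Gamma_j .\qquad∎$$
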